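# Optimal coresets for $k$-median clustering under the discrete Fréchet and Hausdorff distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct $\varepsilon$-coresets of size $O\big(kdl\,\varepsilon^{-2+1/(4kdl)}\big)$ for $k$-median clustering of polygonal curves under the discrete Fréchet distance and of point sets under the Hausdorff distance. Here $d$ is the ambient dimension and $l$ bounds the number of points in a center. The hidden constant is absolute, so the size has no logarithmic factors and is independent of the complexity $m$ of the input objects. The previous bound was $\tilde O(kdl\,\varepsilon^{-2}\log m)$. For $k\ge2$ we prove lower bounds that apply even when the coreset may contain objects outside the input. They show that the optimal size is $\Theta(kdl/\varepsilon^2)$ when $dl\ge\log(1/\varepsilon)$ for curves, and when $d\ge\log(1/\varepsilon)$ for point sets. For fixed $k,d\ge2$ and $l$, they show that the optimal exponent of $1/\varepsilon$ is $2-\Theta(1/(kdl))$. The upper bound holds in any metric space whose allowed centers form a low-dimensional subset. For the continuous Fréchet distance the method gives size $O(kdl\,\varepsilon^{-2}\log(2klm))$.

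## 1 Introduction

We ask how many weighted curves, or point sets, are needed to preserve the cost of every $k$-median solution whose centers have at most $l$ points each. For inputs in $\mathbb R^d$ with at most $m$ points each, Nath [1] gave the bound $O(k^3lm^{\delta}d\,\varepsilon^{-2}\log(kl/\varepsilon))$ for every $\delta>0$. Cohen-Addad et al. [2] reduced it to $\tilde O(kdl\,\varepsilon^{-2}\log m)$. For the discrete Fréchet and Hausdorff distances we prove that
$$O\big(kdl\,\varepsilon^{-2+1/(4kdl)}\big)$$
input objects suffice, whatever $m$ is (Theorem 8). For $k\ge2$ and small $\varepsilon$, this is best possible in two senses (Theorem 12).

* The size is optimal up to an absolute constant for the discrete Fréchet distance if $dl\ge\log(1/\varepsilon)$. The same holds for the Hausdorff distance if $d\ge\log(1/\varepsilon)$, or if $d\ge2$ and $dl\ge\varepsilon^{-2}$.
* For fixed $k,l$ and $d\ge2$, the saving in the exponent has the right order, $\Theta(1/(kdl))$. For the discrete Fréchet distance we also find the leading constant: the optimal exponent is $2-(4+o(1))/(kdl)$ as $k,l\to\infty$.

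For the continuous Fréchet distance we replace the logarithmic factors of [2] by the single factor $\log(2klm)$, and we make no claim of optimality.

Trajectories and shapes are often recorded at a much finer resolution than their cluster representatives need. Our bound shows that, for the two discrete distances, a finer resolution never forces the coreset beyond a size determined by the centers and the accuracy.

**Problem definition.** Let $(X,\mathtt d)$ be a metric space, where distinct points may be at distance zero, and let $C\subseteq X$. An input to the **$(k,C)$-median** problem is a finite set $P\subseteq X$ with positive weights $w$. A *solution* is a nonempty set $Q\subseteq C$ with $|Q|\le k$, and
$$\mathrm{cost}_w(Q)=\sum_{p\in P}w(p)\,\mathtt d(p,Q).$$
An **$\varepsilon$-coreset** is a finite, positively weighted subset of $X$ whose cost lies in $(1\pm\varepsilon)\,\mathrm{cost}_w(Q)$ for every solution $Q$.

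In our applications $X$ consists of all polygonal curves, or all nonempty finite point sets, in $\mathbb R^d$. The set $C$ consists of those with at most $l$ points and is written $T^l$ or $U^l$, respectively. Requiring $|Q|=k$ would change nothing in these spaces, since a solution can be padded with remote centers.

**Challenges and techniques.** Earlier bounds count the ways in which balls can split the input, and this count grows with $m$. We instead discretize the centers, which form a set of dimension $dl$ although $X$ has unbounded dimension. The difficulty is that the input has many distance scales, and treating them separately loses logarithmic factors. We normalize the cost functions so that a single $L_2$ covering bound, with exponent $O(kdl)$, handles all scales and all solutions. We then shrink the input by repeated partial coloring. Each coloring has zero error on a coarse cover, and this takes the size below $\varepsilon^{-2}$.

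A lower bound must rule out coresets made of arbitrarily complicated objects. We use an encoding argument in the spirit of Larsen and Nelson [3], with randomized rounding as in Alon and Klartag [4]. We build many inputs whose costs differ noticeably, and show that a small coreset would describe each of them in too few bits.

**Related work.** Besides the upper bound above, Nath [1] gave an $\Omega(k/\varepsilon)$ lower bound for coresets contained in the input. Braverman et al. [5] obtained size $\tilde O(k^3dl\,\varepsilon^{-3}\log m)$ before [2]. They also used discrepancy to go below $\varepsilon^{-2}$ for the Euclidean 1-median in low dimension. Munteanu et al. [6] removed $d$ for the continuous Fréchet distance, with size $\tilde O(kl^2\varepsilon^{-3}\log^2m)$. Driemel et al. [7] removed $m$ for the discrete Fréchet distance when $d=1$, replacing $\log m$ by $O(l/\varepsilon)^{2l+2}$. The low dimension of the set of centers has been exploited in approximation algorithms [7, 8].

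When the whole space has doubling dimension $D$, size $\tilde O(kD/\varepsilon^2)$ is known [9], and $\Omega(kD/\varepsilon^2)$ is necessary for $D\gtrsim\log(k/\varepsilon)$ [10]. Theorem 8 removes the logarithmic gap there too. For finite metrics with $n$ points, the bound $O(k\varepsilon^{-2}\log n)$ appears in [11].

Several of our ingredients have precedents. Subtracting the cost of a nearby anchor goes back to Feldman and Langberg [12]. Hu et al. [13] preserve cluster weights and anchor costs exactly, and they tag approximate centers with scales. Their covers have logarithmic size $O(k\log(2|P|)+kD\log(2/\varepsilon))$, whereas ours do not depend on $|P|$. Partial colorings that vanish on a net come from geometric discrepancy [14], and Reis and Rothvoss [15] sparsify by repeated fractional coloring.

Section 2 collects background. Section 3 normalizes the cost functions, and Section 4 covers them. Section 5 contains the algorithm and the upper bounds, and Section 6 the lower bounds.

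## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The closed ball with center $c$ and radius $R$ is $B(c,R)$.

**Distances between curves and point sets.** A *coupling* of two vertex sequences is a sequence of pairs of vertices. It starts with the two first vertices, ends with the two last, and at each step advances by one position in one or both sequences. Its *width* is the largest Euclidean distance within a pair. The **discrete Fréchet distance** $\mathtt d_{dF}$ is the least width of a coupling. The **continuous Fréchet distance** $\mathtt d_F$ is defined in the same way from continuous monotone traversals of the curves. The **Hausdorff distance** $\mathtt d_H$ of two finite sets is the least width of a set of pairs in which every point of both sets occurs.

**Covers.** For a probability distribution $\mu$ on $P$, put $\|f\|_\mu^2=\sum_p\mu(p)f(p)^2$. A **$\beta$-cover** of a family $\mathcal G$ of functions on $P$ is a set of functions, not necessarily from $\mathcal G$, that comes within $\beta$ of every member of $\mathcal G$ in this norm.

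**Partial coloring.** We use Rothvoss's method of projecting a Gaussian vector [16]. The short analysis below relies on the divergence formula for projections, as used in [17].

**Lemma 1.** *Let $E\subseteq\mathbb R^n$ be a subspace of dimension at least $n/2$. Let $G\sim N(0,16I)$, and let $x=\Pi(G)$ be the point of $E\cap[-1,1]^n$ nearest to $G$. Then:*

1. *For any $v_1,\dots,v_J\in\mathbb R^n$, $\ \mathbb E\max_i|\langle v_i,x\rangle|\le4\sqrt{2\ln(2J)}\,\max_i\|v_i\|$.*
2. *With probability at least $1/16$, at least $n/16$ coordinates of $x$ equal $-1$.*

*Proof.* The map $\Pi$ is odd and 1-Lipschitz. Gaussian concentration therefore gives $\mathbb E\,e^{\langle v,x\rangle}\le e^{8\|v\|^2}$ for all $v$. Part 1 is the usual bound on the maximum of subgaussian variables.

The points that project into the relative interior of a given face of the polytope form a convex set. On this set $\Pi$ is the orthogonal projection onto the affine hull of the face. Hence, almost everywhere, $\operatorname{div}\Pi(G)$ is the dimension of the smallest face containing $x$. This is at least $n/2-Y$, where $Y$ counts the coordinates with $|x_i|=1$. Gaussian integration by parts gives
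$$16\,\mathbb E\operatorname{div}\Pi(G)=\mathbb E\langle G,x\rangle\le\mathbb E\|G\|_1\le4n,$$
so $\mathbb EY\ge n/4$. By symmetry, the number of coordinates equal to $-1$ has mean at least $n/8$. It never exceeds $n$, and Part 2 follows. ∎

## 3 Bounded cost functions for $(k,C)$-median clustering

If the infimum of the cost is zero, then $P$ has at most $k$ points up to distance zero, and these give an exact coreset. Otherwise, fix a solution $A$ whose cost $\Delta>0$ satisfies $\Delta\le\rho\,\mathrm{cost}_w(Q)$ for all solutions $Q$. Such an $A$ exists with $\rho=2$, and any constant $\rho$ will do.

Let $a_p\in A$ be a center nearest to $p$. Let $P_a=\{p:a_p=a\}$ have weight $W_a$, and discard the centers with $W_a=0$. Define
$$s(p)=\mathtt d(p,a_p)+\frac{\Delta}{kW_{a_p}},\qquad S=\sum_pw(p)s(p)\le2\Delta .$$
A weight function $u:P\to\mathbb R_{\ge0}$ is **balanced** if it gives every $P_a$ weight $W_a$ and satisfies $\sum_pu(p)s(p)=S$. In that case $\mu_u(p)=u(p)s(p)/S$ is a probability distribution. For a solution $Q$ put
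$$\kappa_Q=1+\frac1S\sum_{a\in A}W_a\,\mathtt d(a,Q),\qquad g_Q(p)=\frac{\mathtt d(p,Q)-\mathtt d(a_p,Q)}{\kappa_Q\,s(p)} .$$
The triangle inequality gives $|g_Q|\le1/\kappa_Q\le1$. Let $\mathcal G$ be the family of all $g_Q$.

**Lemma 2.** *For balanced $u,u'$ and every solution $Q$,*
$$|\mathrm{cost}_{u'}(Q)-\mathrm{cost}_u(Q)|\le4\rho\,\mathrm{cost}_w(Q)\,\Big|\sum_p\big(\mu_{u'}(p)-\mu_u(p)\big)g_Q(p)\Big| .$$

*Proof.* The cluster weights agree, so $\sum_p(u'(p)-u(p))\,\mathtt d(a_p,Q)=0$. The difference of the costs is thus $S\kappa_Q$ times the sum on the right. Moreover,
$$S\kappa_Q\le2\Delta+\sum_pw(p)\big(\mathtt d(a_p,p)+\mathtt d(p,Q)\big)\le4\rho\,\mathrm{cost}_w(Q).\qquad∎$$

Next we cut off large distances. Given $\alpha,\tau\in(0,1]$, set $\lambda=\min\{k,\alpha^{-2}\}$ and $r(p)=s(p)/\tau$. For a finite set $Z\subseteq C$ define
$$h^\tau_Z(p)=\frac{\min\{\mathtt d(p,Z),3\lambda r(p)\}}{r(p)}-\frac{\min\{\mathtt d(a_p,Z),3\lambda r(p)\}}{r(p)},\tag{1}$$
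where the distance to the empty set is infinite. Again $|h_Z^\tau|\le1$.

**Lemma 3.** *Let $u$ be balanced and $\mu=\mu_u$. For every solution $Q$, either $\|g_Q\|_\mu\le\alpha$, or $\|g_Q-h^\tau_Q\|_\mu\le3\alpha$ for some integer multiple $\tau\in(0,1]$ of $\alpha$.*

*Proof.* If $1/\kappa_Q<\alpha$, the first alternative holds. Otherwise let $\tau$ be the largest multiple of $\alpha$ not exceeding $1/\kappa_Q$. Then $r(p)\ge\kappa_Qs(p)$. Call $p$ *far* if $\mathtt d(a_p,Q)>2\lambda r(p)$.

If $\lambda=k$, no point is far, because $\mathtt d(a_p,Q)\le S\kappa_Q/W_{a_p}\le2k\kappa_Qs(p)$. If $\lambda=\alpha^{-2}$, every far point has $s(p)\le\alpha^2\,\mathtt d(a_p,Q)/\kappa_Q$. The far points then have $\mu$-mass at most
$$\frac{\alpha^2}{S\kappa_Q}\sum_aW_a\,\mathtt d(a,Q)\le\alpha^2 .$$

At a point that is not far, neither distance in (1) is cut off, so $|g_Q(p)-h_Q^\tau(p)|\le1/\kappa_Q-\tau\le\alpha$. At a far point the difference is at most 2. Hence $\|g_Q-h_Q^\tau\|_\mu^2\le5\alpha^2$. ∎

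## 4 Low-dimensional subsets and small covers

**Low-dimensional subsets.** For $D\ge1$, call $C$ **$D$-dimensional** if, for all $c\in C$ and $0<r\le R$, the set $C\cap B(c,R)$ is covered by at most $(30R/r)^D$ balls of radius $r$ centered in $C$. We call their centers an *$r$-net*. A set of doubling dimension $D$ has this property. Nothing is required of the rest of $X$.

**Lemma 4.** *The set $T^l$ under $\mathtt d_{dF}$ and the set $U^l$ under $\mathtt d_H$ are $dl$-dimensional.*

*Proof.* Tile $\mathbb R^d$ by cubes of side $2r/\sqrt d$. The cubes that meet a ball of radius $R$ lie in the concentric ball of radius $3R$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(7R/r)^d$ such cubes.

Write $c=(c_1,\dots,c_l)$ and $q=(q_1,\dots,q_l)\in B(c,R)$, repeating points if necessary. There are indices $i_1\le\dots\le i_l$ with $\|q_j-c_{i_j}\|\le R$ for all $j$. For point sets this holds after reordering $q$. Moving each $q_j$ to the center of its cube moves $q$ by at most $r$. There are at most $4^l$ index sequences, and hence at most $4^l(7R/r)^{dl}\le(30R/r)^{dl}$ outcomes. ∎

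**Small covers.** For $K\ge1$ and $V\ge k+1$, say that $\mathcal G$ has **$(K,V)$-covers** if, for every balanced $u$ and every $0<\beta\le K$, it has a $\beta$-cover with respect to $\mu_u$ of size at most $(K/\beta)^V$. Only $\beta<1$ needs checking, since $\{0\}$ is a 1-cover.

**Theorem 5.** *If $C$ is $D$-dimensional, then $\mathcal G$ has $(K,V)$-covers for both*
$$(K,V)=\big(2160,\ k(3D+2)+1\big)\quad\text{and}\quad(K,V)=\big(2160k,\ k(D+2)+1\big).$$

*Proof.* Let $\alpha=\beta/6$, $\mu=\mu_u$ and $\eta=\alpha^2/k$. Fix one of the at most $1/\alpha$ values $\tau$ in Lemma 3. We construct a $3\alpha$-cover of the functions $h_Q^\tau$.

*Choosing the scales.* Scan $P$ in non-decreasing order of $r(p)$, with all points initially unmarked. On reaching $p$, consider the unmarked points $p'$ seen so far, possibly including $p$, with $\mathtt d(a_p,a_{p'})\le8\lambda r(p)$. If their $\mu$-mass exceeds $\eta$, mark them and call $p$ a *leader*. There are at most $1/\eta$ leaders.

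For each leader $p$, take an $\alpha r(p)$-net of $C\cap B(a_p,12\lambda r(p))$, and form a pair $(c,r(p))$ for each net point $c$. The total number of pairs is at most $kJ$, where $J=\alpha^{-2}(360\lambda/\alpha)^D$.

*Replacing one center.* For $q\in C$ let
$$I(q)=\{p:\mathtt d(q,a_p)\le4\lambda r(p)\}.$$
If $p\notin I(q)$, then $q$ is farther than $3\lambda r(p)$ from both $p$ and $a_p$, so it has no effect on (1) at $p$. We assign to $q$ at most one pair, together with an exceptional set $E(q)$ of mass at most $\eta$.

If $\mu(I(q))\le\eta$, assign no pair and let $E(q)=I(q)$. Otherwise let $I'$ be the shortest prefix of $I(q)$, in scanning order, whose mass exceeds $\eta$. Let $p$ be its last point. Every $p'\in I'$ satisfies $\mathtt d(a_p,a_{p'})\le8\lambda r(p)$. So, once $p$ has been processed, some $p'\in I'$ has been marked by a leader $p^*$ with $r(p')\le r(p^*)\le r(p)$. It follows that
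$$\mathtt d(q,a_{p^*})\le4\lambda r(p')+8\lambda r(p^*)\le12\lambda r(p^*).$$
Assign to $q$ a pair $(c,r(p^*))$ with $\mathtt d(q,c)\le\alpha r(p^*)$, and let $E(q)=\{x\in I(q):r(x)<r(p^*)\}$. This set lies in $I'\setminus\{p\}$, so its mass is at most $\eta$.

*Replacing a solution.* Let $Y$ be the set of pairs assigned to the centers of $Q$. For $x\in P$ define
$$Y(x)=\{c:(c,\varrho)\in Y,\ \varrho\le r(x)\},\qquad f_Y(x)=h^\tau_{Y(x)}(x).$$
Suppose that $x\notin\bigcup_{q\in Q}E(q)$. If $q\in Q$ has no pair, or has a pair with $\varrho>r(x)$, then $x\notin I(q)$, and deleting $q$ leaves $h_Q^\tau(x)$ unchanged. Each remaining center is replaced by one within distance $\alpha r(x)$. Thus $|f_Y(x)-h^\tau_Q(x)|\le2\alpha$.

The excluded points have mass at most $k\eta=\alpha^2$, and on them the difference is at most 2. Hence $\|f_Y-h_Q^\tau\|_\mu\le3\alpha$.

There are at most $(eJ)^k$ sets of at most $k$ pairs. By Lemma 3, $\mathcal G$ has a $6\alpha$-cover of size at most
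$$1+\alpha^{-1}\big(e\,\alpha^{-2}(360\lambda/\alpha)^D\big)^k .$$
The two claims follow from $\lambda\le\alpha^{-2}$ and $\lambda\le k$, respectively. ∎

**Remark on the continuous Fréchet distance.** Here an algebraic argument takes the place of Lemma 4.

**Lemma 6.** *Under $\mathtt d_F$, with $C=T^l$ and input curves of at most $m$ vertices, $\mathcal G$ has $(10,V)$-covers for some $V=O(kdl\log(2klm))$.*

*Proof.* Fix a threshold $r$ and a curve $p$ with at most $\max\{m,l\}$ vertices. Whether $\mathtt d_F(p,q)\le r$ is determined by the signs of $(2lm)^{O(1)}$ polynomials of constant degree in the $dl$ coordinates of $q$ [18, Section 3]. A system of $J\ge v$ polynomials of constant degree in $v$ variables has $(O(J/v))^v$ sign patterns [19, Theorem 6.2.1].

Take $v=kdl$. If the conditions $\mathtt d_F(p,Q)\le r$ shatter $\nu\ge v$ pairs $(p,r)$, then $2^\nu\le\big((\nu/v)\,k(2lm)^{O(1)}\big)^v$. So the functions $\mathtt d_F(\cdot,Q)$ have pseudo-dimension at most $\nu_0=O(kdl\log(2klm))$ on $P\cup A$.

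Each of the two terms of (1) arises from these functions by a monotone transformation at each point. Each therefore ranges over a class of pseudo-dimension at most $\nu_0$, with values in $[0,3\alpha^{-2}]$. A class of pseudo-dimension $\nu_0$ with values in $[0,B]$ has $\alpha$-covers of size $(2B/\alpha)^{O(\nu_0)}$ for $\alpha\le B$ [20]. With Lemma 3, this gives a $5\alpha$-cover of $\mathcal G$ of size $(2/\alpha)^{O(\nu_0)}$. ∎

## 5 Computing coresets

The algorithm is shown in Figure 1. It assumes that $\mathcal G$ has $(K,V)$-covers.

> **Input:** $P$, $w$, the solution $A$, and a target size $N\ge8V$.
>
> Set $u\leftarrow w$. While the support of $u$ has size $n>N$:
>
> 1. Let $\mu=\mu_u$, and let $L$ consist of the $\lceil n/2\rceil$ support points of least $\mu$-mass.
> 2. Let $F_0$ be a $\beta_0$-cover of $\mathcal G$ of size at most $n/8$, where $\beta_0=K(8/n)^{1/V}$.
> 3. Let $E$ be the space of all $x\in\mathbb R^L$ with $\sum_{p\in L\cap P_a}x_pu(p)=0$ for every $a\in A$, and $\sum_{p\in L}x_p\mu(p)f(p)=0$ for every $f\in F_0\cup\{1\}$.
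> 4. Draw $x\in E$ as in Lemma 1, repeating until at least $|L|/16$ coordinates equal $-1$.
> 5. Set $u(p)\leftarrow(1+x_p)u(p)$ for all $p\in L$.
>
> Return the support of $u$ with weights $u$.

*Figure 1: Coresets by repeated partial coloring.*

**Theorem 7.** *Let $\mathcal E(n)=Kn^{-1/V}\sqrt{(V+\ln n)/n}$. The algorithm returns at most $N$ points, and*
$$\mathbb E\sup_Q\frac{|\mathrm{cost}_u(Q)-\mathrm{cost}_w(Q)|}{\mathrm{cost}_w(Q)}=O(\rho\,\mathcal E(N)).$$

*Proof.* Consider one round. Step 3 imposes at most $k+1+n/8\le n/4\le|L|/2$ equations, so Lemma 1 applies. The new weights are non-negative and balanced, and their support has size at most $31n/32$.

Put $Z(f)=\sum_{p\in L}x_p\mu(p)f(p)$. By Lemma 2, the round contributes a relative error of at most $4\rho\sup_{g\in\mathcal G}|Z(g)|$. Every $p\in L$ has $\mu(p)\le2/n$, so
$$\sum_{p\in L}\mu(p)^2f(p)^2\le\frac2n\,\|f\|_\mu^2.\tag{2}$$

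For $j\ge1$ let $\beta_j=2^{-j}\beta_0$, and let $F_j$ be a $\beta_j$-cover of size at most $2^{jV}n$. Given $g\in\mathcal G$, choose $f_j\in F_j$ within $\beta_j$ of $g$ for each $j\ge0$. Since $Z(f_0)=0$,
$$Z(g)=\sum_{j\ge1}Z(f_j-f_{j-1}),\qquad\|f_j-f_{j-1}\|_\mu\le3\beta_j .$$
At level $j$ there are at most $4^{jV}n^2$ possible differences. For a single draw of $x$, Lemma 1 and (2) give
$$\mathbb E\sup_g|Z(g)|\le\sum_{j\ge1}12\beta_j\sqrt{2/n}\,\sqrt{2\ln(2\cdot4^{jV}n^2)}=O(\mathcal E(n)).$$
Step 4 conditions on an event of probability at least $1/16$, which multiplies this bound by at most 16.

The function $\sqrt n\,\mathcal E(n)$ is decreasing. The values of $n$ in successive rounds exceed $N$ and fall geometrically. So in every execution the numbers $\mathcal E(n)$ sum to $O(\mathcal E(N))$. Adding the conditional expectations of the rounds proves the theorem. ∎

**Theorem 8.** *Let $0<\varepsilon<1$. If $C$ is $D$-dimensional, every input to the $(k,C)$-median problem has an $\varepsilon$-coreset, contained in the input, of size*
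$$O\big(kD\,\varepsilon^{-2+1/(4kD)}\big),$$
*with an absolute constant. For fixed $k$ and $D$ there is also one of size*
$$O\big(\varepsilon^{-2+4/(k(D+2)+3)}\log(2/\varepsilon)\big).$$
*Both bounds hold with $D=dl$ for $\mathtt d_{dF}$ and $\mathtt d_H$, for inputs of any complexity. For $\mathtt d_F$ there is such a coreset of size $O(kdl\,\varepsilon^{-2}\log(2klm))$.*

*Proof.* By Theorem 7 and Markov's inequality, the output is an $\varepsilon$-coreset with probability at least $1/2$ once $\mathcal E(N)$ is a small enough constant times $\varepsilon$. Since $1+(\ln n)/V\le n^{1/V}$,
$$\mathcal E(n)\le K\sqrt V\,n^{-(V+1)/(2V)} .$$
When $K$ is an absolute constant, $N=O(V\varepsilon^{-2+2/(V+1)})$ therefore suffices. The first pair in Theorem 5 has $V+1\le7kD$, which gives the first bound. Lemma 6 gives the bound for $\mathtt d_F$.

For fixed $K$ and $V$, the definition of $\mathcal E$ shows that $N=O\big((\varepsilon^{-2}\log(2/\varepsilon))^{V/(V+2)}\big)$ suffices. The second pair in Theorem 5 gives the second bound. Lemma 4 supplies $D=dl$. ∎

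**Running time.** For $\mathtt d_{dF}$ and $\mathtt d_H$, the proofs of Lemma 4 and Theorem 5 list the cover $F_0$ explicitly, and it has at most $n/8$ members. Given $A$, the algorithm thus takes polynomial time apart from an expected $O(\log|P|)$ projections. Each projection is a convex quadratic program with at most $|P|$ variables.

## 6 Lower bounds on the size of the coreset

In this section the distance is $\mathtt d_{dF}$ or $\mathtt d_H$, and a coreset may contain any curves or point sets. We separate the geometric part of the argument from the combinatorial part.

**Gadgets.** Think of a center as a word with $t$ slots, each holding one of $M$ letters. For $0<\gamma\le1$, we say that there is a **$(t,M,\gamma)$-gadget** if, for every $L\ge2$, there are centers $c(y)\in C$, indexed by $y\in[M]^t$, with the following properties.

* **(G1)** For every $\phi:[t]\times[M]\to\{0,1\}$, some object $p$ satisfies $\mathtt d(p,c(y))=1+\gamma\max_j\phi(j,y_j)$ for all $y$.
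* **(G2)** For every object $p$ within distance $L$ of one of these centers, some $\psi:[t]\times[M]\to\mathbb R$ satisfies $\mathtt d(p,c(y))=\max_j\psi(j,y_j)$ for all $y$.

Taking $\phi=0$ shows that the centers are within distance 2 of each other. Letters can always be discarded.

**Lemma 9.** *Let $h$ be a positive integer.*

1. *If $d\ge2$, both distances have an $\big(l,\ h^{d-1},\ 1/(8h^2)\big)$-gadget.*
2. *If $l\ge6$ and $d\ge1$, then $\mathtt d_{dF}$ has a $\big(1,\ \lceil h^{d(l-4)-1}/l\rceil,\ 1/(3280h)\big)$-gadget.*

**Tests.** Take vectors $\sigma_{j,u}\in\{0,1\}^n$, one for each slot $j\in[t]$ and letter $u\in[M]$. A *probe of order $r$* is a vector of the form
$$\min_{i\in[r]}\ \max_{j\in[t]}\ \sigma_{j,u_{ij}},$$
computed coordinatewise. The vectors form a **test** of order $r$, length $n$ and advantage $\theta$ if the following holds. For every $z\in\{-1,0,1\}^n$ with at least $n/8$ nonzero entries, two probes $\pi,\pi'$ of order $r$ satisfy $\langle z,\pi-\pi'\rangle\ge\theta n$.

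**Lemma 10.** *Let $t,a,g,r$ be positive integers. The following tests with $t$ slots exist.*

1. *If $g\le4^a$ or $2g\le ta$: a test of order 1 with $2^{14a}$ letters, length $n\ge tag/4$ and advantage $1/(512\sqrt g)$.*
2. *If $\nu$ is a power of two: a test of order $r$ with $2r\nu$ letters, length $n=\nu^{rt}$ and advantage $2^{-rt}/\sqrt{2n}$.*

Both lemmas are proved in the Appendix. The next lemma is the encoding argument.

**Lemma 11.** *Suppose there is a $(t,2M+1,\gamma)$-gadget. Suppose also that there is a test with $t$ slots, $M$ letters, order $r\le k-1$, length $n\ge16$ and advantage $\theta$. Put*
$$b=\Big\lfloor\frac k{r+1}\Big\rfloor,\qquad R=\frac{rt\ln(2M+1)}{\gamma^2\theta^2n}.$$
*If $\varepsilon\le\gamma\theta/200$, then for some input every $\varepsilon$-coreset has size $\Omega(bn/\log(2+R))$.*

*Proof.* Let $\delta=\gamma\theta bn/200$ and $L=1600/(\gamma\theta)$. Take $b$ translated copies of the gadget at mutual distances greater than $2L+2$. A *query* is a solution formed by choosing $r+1$ centers, possibly equal, from each copy. There are at most $(2M+1)^{t(r+1)b}$ queries. The *oscillation* of a function on queries is its maximum minus its minimum.

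An object within distance $L$ of a copy is served by that copy in every query. The distance from any object to the query has oscillation at most 2.

*Many inputs.* A greedy choice and Hoeffding's inequality give a code $\mathcal K\subseteq\{0,1\}^{[b]\times[n]}$ of size at least $e^{bn/8}$, with pairwise Hamming distances at least $bn/4$. Split the alphabet into $M$ test letters, $M$ message letters and a blank.

Each map $\chi:[t]\times[M]\to\mathcal K$ defines an input with $bn$ objects of weight one, where equal objects are merged. Object $(i,p)$ is given by (G1) in copy $i$. In slot $j$, its function $\phi$ has value $\sigma_{j,u}(p)$ on test letter $u$, value $\chi(j,u)_{i,p}$ on message letter $u$, and value 0 on the blank.

With $H=t(2M+1)$, there are at least $e^{Hbn/24}$ maps $\chi$. Write $\mathrm{cost}_\chi$ for the cost on the corresponding input. It is at most $2bn$ on every query.

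*The inputs are far apart.* Let $\chi\ne\chi'$, and choose $(j,u)$ with $z=\chi(j,u)-\chi'(j,u)\ne0$. The vector $z$ has at least $bn/4$ nonzero entries. So at least $b/8$ of its parts $z_1,\dots,z_b$ have at least $n/8$ nonzero entries each.

In copy $i$, choose one center with message letter $u$ in slot $j$ and blanks elsewhere. Choose $r$ further centers, made of test letters, that define a probe $\pi_i$. The minimum of two bits is their product, so this query has
$$\mathrm{cost}_\chi-\mathrm{cost}_{\chi'}=\gamma\sum_i\langle z_i,\pi_i\rangle .$$
The probes can be chosen independently in each copy. Hence $\mathrm{cost}_\chi-\mathrm{cost}_{\chi'}$ has oscillation at least $\gamma\theta bn/8=25\delta$.

*Rounding a coreset.* Let $N\le bn$ be the least number such that each of these inputs has an $\varepsilon$-coreset of size at most $N$. Fix $\chi$ and such a coreset, with weights $\omega$. Sending a single center to infinity shows that the total weight is at most $2bn$.

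The coreset has cost at most $4bn$ on a query. Its objects farther than $L$ from all copies thus have total weight at most $4bn/L$. Their contribution to the cost has oscillation at most $8bn/L=\delta$, and we discard them.

For a remaining object $p$, let $m_p$ be its least distance to a center of its copy. Take $\psi$ from (G2) and put $\psi_p=\max\{\psi-m_p,0\}$, which has values in $[0,2]$. If a query $Q$ uses the words $y^1,\dots,y^{r+1}$ in this copy, then
$$\mathtt d(p,Q)=m_p+\min_i\max_j\psi_p(j,y^i_j).$$
Let $\beta=1/(250\sqrt R)$, and draw independent uniform numbers $\xi_p\in[0,1)$. Define integer tables $\Psi_p$ and a function $F$ on queries by
$$\Psi_p=\big\lfloor\omega(p)\psi_p/\beta+\xi_p\big\rfloor,\qquad F(Q)=\sum_p\beta\min_i\max_j\Psi_p(j,y^i_j).$$
Rounding is monotone, so it commutes with minima and maxima. The term of $p$ in $F(Q)$ therefore has mean $\omega(p)(\mathtt d(p,Q)-m_p)$ and lies in an interval of length $\beta$. By Hoeffding's inequality, $F(Q)$ deviates from its mean by more than $\delta$ with probability at most
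$$2\exp\big(-2\delta^2/(bn\beta^2)\big)\le2(2M+1)^{-3rtb}.$$
By a union bound, some outcome has deviation at most $\delta$ on all queries. Fix such an outcome.

The coreset error is at most $2\varepsilon bn\le2\delta$ on each query. Altogether, $\mathrm{cost}_\chi-F$ has oscillation at most $4\delta+\delta+2\delta=7\delta$. Since $14\delta<25\delta$, distinct maps $\chi$ give distinct functions $F$.

*Counting.* The function $F$ is determined by the number of objects in each copy and by their tables. There are at most $2^{N+b}$ choices for the numbers. The tables, padded with zeros, form a list of $HN$ non-negative integers with sum at most $H(4bn/\beta+N)$. Using $\binom xy\le(ex/y)^y$, we get
$$e^{Hbn/24}\le2^{N+b}\Big(e\Big(2+\frac{4bn}{\beta N}\Big)\Big)^{HN}.$$
Put $\eta=N/(bn)\le1$. Since $H\ge3$ and $n\ge16$, taking logarithms yields
$$\tfrac1{48}\le\eta\,\big(2+\ln(1/\eta)+\ln(2+4/\beta)\big).$$
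Therefore $\eta=\Omega(1/\log(2+R))$. ∎

**Theorem 12.** *Let $k\ge2$. The following lower bounds on the worst-case size of an $\varepsilon$-coreset hold even if the coreset need not be a subset of the input.*

1. *Let $\varepsilon$ be below a suitable absolute constant. The size is $\Omega(kdl/\varepsilon^2)$, with an absolute constant, in each of these cases:*
   * *under $\mathtt d_{dF}$, if $dl\ge\log(1/\varepsilon)$;*
   * *under $\mathtt d_H$, if $d\ge\log(1/\varepsilon)$, or if $d\ge2$ and $dl\ge\varepsilon^{-2}$.*
2. *For fixed $k,d,l$ and $\varepsilon\to0$, the size is $\Omega\big(\varepsilon^{-2+4/(V+2)}/\log(1/\varepsilon)\big)$, where we may take*
   * *$V=(k-1)(d-1)l/2$ under either distance, if $d\ge2$;*
   * *$V=(k-1)(d(l-4)-1)$ under $\mathtt d_{dF}$, if $l\ge6$.*

*Proof.* For Part 1 we choose a gadget and an integer $a$ with $ta\ge dl$.

Under $\mathtt d_{dF}$ with $l\ge6$, use the second gadget of Lemma 9, with $t=1$ and $a=dl$. Here $d(l-4)-1\ge dl/6$. In the other cases the hypotheses force $d\ge2$, and we use the first gadget, with $t=l$ and $a=5d$. Here $d-1\ge d/2$. In both cases a large enough absolute constant $h$ provides $2\cdot2^{14a}+1$ letters, and $\gamma$ is then an absolute constant.

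Let $g=\lfloor(\gamma/(102400\,\varepsilon))^2\rfloor$. For small $\varepsilon$ we have $g\ge64$, $g=\Theta(\varepsilon^{-2})$ and $2g\le\varepsilon^{-2}$. The hypotheses give $a\ge\log(1/\varepsilon)$ or $ta\ge\varepsilon^{-2}$, so the first test of Lemma 10 exists. It satisfies $n\ge16$, $\varepsilon\le\gamma\theta/200$ and $R=O(1)$. Lemma 11 gives the bound $\Omega(ktag)=\Omega(kdl/\varepsilon^2)$.

For Part 2, use the second test with $r=k-1$. It has $n=\nu^{rt}$ and $\theta=\Theta(n^{-1/2})$. Take the least $h$ for which the relevant gadget has at least $4r\nu+1$ letters. In both cases this gives $\gamma=\Theta(n^{-1/V})$. Let $\nu$ be the largest power of two with $\varepsilon\le\gamma\theta/200$. Then $n=\Theta(\varepsilon^{-2V/(V+2)})$ and $R\le\varepsilon^{-O(1)}$, and Lemma 11 gives the claim. ∎

Part 1 matches the first bound of Theorem 8. For $d\ge2$, Part 2 and Theorem 8 place the exponent of $1/\varepsilon$ between $2-32/(kdl)$ and $2-1/(4kdl)$. Under $\mathtt d_{dF}$ with $l\ge6$, they place it between
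$$2-\frac4{(k-1)(d(l-4)-1)+2}\qquad\text{and}\qquad2-\frac4{k(dl+2)+3}.$$
Both of these equal $2-(4+o(1))/(kdl)$ as $k,l\to\infty$.

## 7 Conclusion

Under the discrete Fréchet and Hausdorff distances, $O(kdl/\varepsilon^2)$ objects always suffice for an $\varepsilon$-coreset. This is tight when the centers are complex enough relative to the accuracy. For fixed $k,d\ge2$ and $l$, the exponent of $1/\varepsilon$ falls short of 2 by $\Theta(1/(kdl))$.

Some questions remain. When $dl$ is small compared with $\log(1/\varepsilon)$, we do not determine the size up to a constant factor. Our lower bounds need $k\ge2$, and they use objects with many points. What is the optimal size when $m$ is small and $d$ is large?

## 8 Appendix

### 8.1 Proof of Lemma 9

**Part 1.** A maximal $(1/h)$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $M=h^{d-1}$ points. Lifting them to a hemisphere gives unit vectors $v_1,\dots,v_M\in\mathbb R^d$ at pairwise distance at least $1/h$. With $\gamma=1/(8h^2)$ and $u\ne u'$, we have
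$$\tfrac12\|v_u+v_{u'}\|\le\sqrt{1-1/(4h^2)}\le1-\gamma.\tag{3}$$
Choose sites $o_1,\dots,o_l$ at pairwise distance greater than $2L+10$. Let $c(y)$ have the points $o_j+v_{y_j}/2$, in order of $j$.

An object $p$ within distance $L$ of one center is within $L+1$ of all of them. Each of its points lies within $L+2$ of exactly one site. Under either distance, an optimal pairing matches this point only to the center's point at that site. Writing $p_j$ for the points of $p$ near $o_j$, we get
$$\mathtt d(p,c(y))=\max_j\ \max_{x\in p_j}\|x-o_j-v_{y_j}/2\| ,$$
which is (G2).

For (G1), take the points $o_j-(\frac12+\gamma\phi(j,u))v_u$ for all $j$ and $u$, listed in order of $j$. The point with $u=y_j$ is at distance $1+\gamma\phi(j,y_j)$ from $o_j+v_{y_j}/2$. By (3), the other points at that site are at distance at most 1.

**Part 2.** We adapt the OR gadgets from hardness proofs for the Fréchet distance [21, 22]. Property (G2) is automatic when $t=1$, so we only need (G1).

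*The centers.* Let $n=l-4$ and $\delta=1/(8h)$, and fix a unit vector $e$. Let $\Sigma$ consist of the points $i\delta e+v$, where $i\in\{0,\dots,h-1\}$ and $v$ ranges over a maximal $\delta$-separated subset of the ball of radius $1/8$ in $e^\perp$. Then $\Sigma$ is $\delta$-separated, has at least $h^d$ points, and lies in the ball of radius $1/4$.

The sum $\sum_j\langle z_j,e\rangle$ takes at most $lh$ values on $\Sigma^n$. So it is constant on some $Y\subseteq\Sigma^n$ with $|Y|\ge h^{dn-1}/l$. For distinct $z,z'\in Y$ there is then an index $j$ with
$$\|z'_j-z_j\|\ge\delta\quad\text{and}\quad\langle z'_j-z_j,e\rangle\ge0.\tag{4}$$
The letters are the elements of $Y$. Setting $z_{n+1}=0$, define the curve with $l$ vertices
$$c(z)=(0,\ 15e,\ c_1,\dots,c_{n+1},\ 0),\qquad c_j=(-1)^j(12e+z_j).$$

*Blocks.* A *block* is a vertex sequence $(6e,S_1,\dots,S_{n+1})$ in which each $S_j$ is a nonempty list of points within distance 1 of $(-1)^j2e$, and $S_{n+1}$ is a single point. Its *value* at $z$ is $\max_j\max_{x\in S_j}\|x-c_j\|$. This number lies in $[9,12)$.

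We claim that if $p$ is a concatenation of blocks, then $\mathtt d_{dF}(p,c(z))$ is the least value of one of its blocks.

For the upper bound, choose a block. Pair its vertex $6e$ with $15e$, and all of its $S_j$ with $c_j$. Pair the vertices up to this $6e$ with the initial 0, and those from this $S_{n+1}$ onward with the final 0. Every vertex of $p$ has norm at most 6, so the width is the value of the block.

For the lower bound, note that an optimal coupling has width less than 12. The following pairs are at distance at least 12:

* $15e$ and any point of any $S_j$;
* $6e$ and $c_1$;
* a point of $S_j$ and $c_{j\pm1}$.

So $15e$ is paired with the first vertex of some block. The next pair must consist of $c_1$ and the first point of that block's $S_1$. From there the coupling must pair all of $S_j$ with $c_j$ and then advance in both curves at once, for each $j\le n$. Its width is therefore at least the value of this block, and the claim follows.

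*The objects.* Let $\mathcal U$ consist of $e$ and the unit vectors in the directions $e+v/40$, where $v$ ranges over the normalized differences of distinct points of $\Sigma$. Every $u\in\mathcal U$ has $\|u-e\|\le1/20$. For $z\in Y$, define a block $B_z$ by
$$S_j=\big((-1)^j(12e+z_j-10u)\big)_{u\in\mathcal U}\quad(j\le n),\qquad S_{n+1}=\big((-1)^{n+1}2e\big).$$
Its value at $z$ is 10. For $z'\in Y\setminus\{z\}$, take $j$ from (4) and the vector $u$ that corresponds to $z'_j-z_j$. The value of $B_z$ at $z'$ is at least
$$\|10u+z_j'-z_j\|\ge10+\langle u,z'_j-z_j\rangle\ge10+\delta/41 .$$

Define one more block $B_*$ by $S_j=((-1)^j3e)$ for $j\le n$, and $S_{n+1}=((-1)^{n+1}(2-\delta/41)e)$. Its value is $10+\delta/41$ at every $z$.

Given $\phi:Y\to\{0,1\}$, concatenate $B_*$ with all blocks $B_z$ for which $\phi(z)=0$. By the claim, this curve is at distance $10+\phi(z)\delta/41$ from $c(z)$, for every $z\in Y$. Scaling by $1/10$ gives (G1) with $\gamma=1/(3280h)$. ∎

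### 8.2 Proof of Lemma 10

A sum $X$ of $g$ independent random signs has $\mathbb EX^2=g$ and $\mathbb EX^4\le3g^2$. The Paley–Zygmund inequality and symmetry give
$$\Pr[X\ge\sqrt g/2]\ge3/32,\qquad\mathbb E|X|\ge3\sqrt g/32.\tag{5}$$
Letters may be duplicated, so it is enough to use at most the stated number. Throughout, $z\in\{-1,0,1\}^n$ has at least $n/8$ nonzero entries.

**Part 1, when $g\le4^a$.** Let $\nu=16ag$, and let $\zeta\in\{-1,0,1\}^\nu$ have at least $ag$ nonzero entries. Apply (5) to $a$ disjoint sets of $g$ nonzero entries, and symmetry to the remaining entries. A uniform vector $\xi\in\{\pm1\}^\nu$ then satisfies $\langle\zeta,\xi\rangle\ge a\sqrt g/2$ with probability at least $2^{-4a-1}$.

Since $3^\nu e^{-2\nu}<1$, some list of $2^{4a+2}\nu$ sign vectors contains such a $\xi$ for every such $\zeta$.

Split $n=t\nu$ coordinates into $t$ groups of size $\nu$. The vectors of slot $j$ equal $(1\pm\xi)/2$ on group $j$, for $\xi$ in the list, and vanish elsewhere. Their number is $2^{4a+7}ag\le2^{14a}$. At least $t/16$ groups contain at least $\nu/16=ag$ nonzero entries of $z$. Let two probes use a suitable complementary pair of vectors in each of these groups and agree elsewhere. Then
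$$\langle z,\pi-\pi'\rangle\ge\frac t{16}\cdot\frac{a\sqrt g}2=\frac n{512\sqrt g}.$$

**Part 1, when $2g\le ta$.** This case follows the pattern of lower bounds for cut sketches [23]. On the vertex set $[t]\times[a]$, place $\lfloor ta/(2g)\rfloor$ disjoint copies of $K_{g,g}$. The coordinates are the edges, so $n\ge tag/4$.

Slot $j$ has one letter for each subset of $\{j\}\times[a]$. Its vector indicates the edges that meet this subset. Every assignment $\xi$ of signs to the vertices thus gives a probe
$$\pi_\xi(xy)=1-(1-\xi_x)(1-\xi_y)/4 .$$

Choose the signs on the right sides at random, and then choose those on the left to maximize $\sum z_{xy}\xi_x\xi_y$. By (5), a left vertex with $g'\le g$ nonzero edges contributes at least $3g'/(32\sqrt g)$ in expectation. So some $\xi$ has $\sum z_{xy}\xi_x\xi_y\ge3n/(256\sqrt g)$.

Consider the four probes obtained by keeping or reversing all left signs, and keeping or reversing all right signs. Their alternating sum is the vector $(-\xi_x\xi_y)_{xy}$. This is a sum of two differences of probes. One of these differences, suitably ordered, has inner product at least $n/(512\sqrt g)$ with $z$.

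**Part 2.** Let $H$ be a Hadamard matrix of order $\nu$. The coordinates are the arrays $p\in[\nu]^{r\times t}$. For each $i\in[r]$, each row $q\in[\nu]$ and each sign, slot $j$ has the vector $p\mapsto(1\pm H(q,p_{ij}))/2$.

For $\xi\in\{\pm1\}^{r\times t}$ put $\Phi(\xi)=\min_i\max_j(1+\xi_{ij})/2$. Every array of rows $q=(q_{ij})$ and every array of signs $\xi$ give a probe
$$\pi_{q,\xi}(p)=\Phi\big((\xi_{ij}H(q_{ij},p_{ij}))_{ij}\big).$$
The function $\Phi$ equals 1 at exactly $(2^t-1)^r$ points. Hence $\hat\Phi=\sum_\xi\Phi(\xi)\prod_{ij}\xi_{ij}$ is an odd integer. A change of variables gives
$$\sum_\xi\Big(\prod_{ij}\xi_{ij}\Big)\pi_{q,\xi}(p)=\hat\Phi\prod_{ij}H(q_{ij},p_{ij}).$$
As $q$ varies, the products on the right are the rows of a Hadamard matrix of order $n$. By Parseval's identity, one of them has inner product at least $\|z\|\ge\sqrt{n/8}$ with $z$ in absolute value. The left side is a sum of $2^{rt-1}$ differences of probes. One of these differences, suitably ordered, therefore has inner product at least $2^{1-rt}\sqrt{n/8}=n\cdot2^{-rt}/\sqrt{2n}$ with $z$. ∎
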